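# The Exact Regret of AdaS and the Memory Needed to Repair It

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaS trains Spiking Transformers by mixing the Adam update and the momentum update with a weight $\alpha_t$. Its convergence theorem asserts $O(\sqrt T)$ regret for a constant weight $\alpha$. We show that this assertion fails for every $\alpha>0$ and replace it by an exact law. In dimension $d$, with gradient bound $G$ and $\ell_\infty$ diameter $D$, the worst-case average regret tends to $dD\alpha G/((1-\alpha)G+2\alpha)$. We also find the exact limit for every constant momentum, and for the adaptive weight with a positive noise target. We then recover $O(d\sqrt T)$ regret with a guard that leaves AdaS unchanged as long as its linearized regret stays within a prescribed budget. The guard allows adaptive weights, constant momentum and any base optimizer. Finally, we determine the memory that such a repair needs: $\widetilde\Theta(\min\{d,T\})$ additional bits with randomization, and $\Theta(d\log T)$ without.

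## 1. Introduction

Spiking Transformers are trained with surrogate gradients, whose error adds to the noise of an adaptive optimizer. To control the total, Zhou et al. (2026) proposed AdaS, which moves along a convex combination of the adaptive update and the momentum. The weight is recomputed at every step from a noise target. The method needs no additional memory and can wrap different base optimizers.

The main theorem of that paper, Theorem 3.7, states an $O(\sqrt T)$ regret bound. It assumes a constant weight and vanishing momentum, so it does not describe the adaptive rule. Its proof also contains an invalid step. Equation (58) there replaces squared distances by their upper bound, although they multiply increments of the inverse step size that can be negative. Reddi et al. (2018) found the same error in the original analysis of Adam.

This leaves two questions. The first is how large the regret really is, since the momentum component might compensate for the failure of Adam. The second is whether the claimed rate can be restored without changing the runs on which AdaS already attains it, and at what cost in memory. Our contributions are as follows:

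- We determine the worst-case regret of AdaS, including its leading constant, for all $\alpha>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. For Adam this sharpens the known non-convergence theorems to an exact value. We also prove a sharp lower bound for arbitrary data-dependent weights.
- We give a guarded weight rule with $O(d\sqrt T)$ regret. It needs no relation between $\beta_1$ and $\beta_2$, and its additional memory grows only logarithmically with $d$.
- We show that the guard is optimal up to a logarithmic factor. With $S\le cd$ bits, the best regret of any such repair is $\widetilde\Theta(d\sqrt T+dT/\sqrt S)$.

## 2. Related Work

### 2.1. Regret of Adaptive Optimization Algorithms

Reddi et al. (2018) showed that Adam (Kingma & Ba, 2015) can have linear regret when $\beta_1<\sqrt{\beta_2}$. Their examples oppose large gradients to small ones, and ours use the same mechanism. Heilman & Mohanty (2026) removed the restriction on $(\beta_1,\beta_2)$ and also sketched a variant with long blocks of gradients. These works prove that the average regret can stay positive, but do not identify its worst-case value.

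On the positive side, Alacaoglu et al. (2020) proved $O(\sqrt T)$ regret for AMSGrad and AdamNC with constant momentum. We use their idea of separating the momentum before applying the inequality of Zinkevich (2003). Xie & Li (2024) showed that the average size of the Adam update is essentially at most one when $\beta_1\le\beta_2$, and that decaying gradients break this bound otherwise. Our Lemma A.2 adapts their calculation.

### 2.2. Mixing, Switching and Memory

Keskar & Socher (2017) switch from Adam to SGD, and Landro et al. (2020) mix the two updates. Falling back to a safe method is also an established idea. Prémont-Schwarz et al. (2022) use it for learned optimizers, and Banerjee et al. (2024) leave follow-the-leader when its regret reaches a threshold. Our guard uses this switching principle. The new part is the tight account of the memory needed to decide when to switch.

Peng & Rubinstein (2023) give memory–regret trade-offs for the experts problem, where the learner need not reproduce a given algorithm. Our randomized lower bound uses the Gap-Hamming problem (Woodruff, 2004; Chakrabarti & Regev, 2012).

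## 3. Methodology

### 3.1. Setting and Quantitative Definitions

Let $\mathcal X=[0,D]^d$. The losses $f_t$ are convex, and $g_t=\nabla f_t(\theta_t)$ satisfies $\|g_t\|_\infty\le G$. Starting from $\theta_1\in\mathcal X$ and $m_0=v_0=0$, AdaS computes, coordinatewise and with $0/0=0$,

$$
\begin{gathered}
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat m_t=\frac{m_t}{1-\prod_{s\le t}\beta_{1,s}},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad u_t=\frac{\hat m_t}{\sqrt{\hat v_t}}.
\end{gathered}\tag{1}
$$

With a weight $\alpha_t\in[0,1]$ and $\eta_t=\eta/\sqrt t$, the update is

$$
p_t=\alpha_tu_t+(1-\alpha_t)\hat m_t,\qquad \theta_{t+1}=\Pi_{\mathcal X}(\theta_t-\eta_tp_t).\tag{2}
$$

Zhou et al. omit the projection and assume bounded iterates. This is the case in which the projection never acts.

Throughout, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. We allow both their schedule $\beta_{1,t}=\beta_1/\sqrt t$ and constant momentum $\beta_{1,t}=\beta_1$. Write $b=\lim_t\beta_{1,t}$. Their adaptive weight, with noise target $\gamma\ge0$ and stabilizer $\epsilon_0>0$, is

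$$
\alpha_t=\min\left\{1,\frac{\sqrt{\|\hat m_t\|_2^2+2\gamma/\eta_t}}{\|u_t-\hat m_t\|_2+\epsilon_0}\right\}.\tag{3}
$$

The regret is $\mathcal R(t)=\sum_{s\le t}f_s(\theta_s)-\min_{\theta\in\mathcal X}\sum_{s\le t}f_s(\theta)$. By convexity it is at most the *linearized regret*

$$
\widetilde{\mathcal R}(t)=\sum_{i=1}^dR_i(t),\qquad R_i(t)=\max_{x\in\{0,D\}}\sum_{s\le t}g_{s,i}(\theta_{s,i}-x).\tag{4}
$$

Equality holds for linear losses, so no smaller bound can be certified from the observed gradients.

Constants $c,C,C_1,\dots$ are positive and may depend on $G,D,\eta,\beta_1,\beta_2,\alpha,\epsilon_0$. Other dependence is stated explicitly. Tildes in asymptotic notation hide powers of $\log(dT)$.

**Definition 3.1. (Sustained Speed).** Let

$$
K=\begin{cases}
1,& b\le\beta_2,\\[2pt]
\dfrac{1-b}{\sqrt{(1-\beta_2)(1-b^2/\beta_2)}},&\beta_2<b<\sqrt{\beta_2},\\[8pt]
\infty,& b\ge\sqrt{\beta_2}.
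\end{cases}
$$

For $\alpha\in(0,1]$, define

$$
\psi(\alpha)=\frac{\alpha KG}{(1-\alpha)G+\alpha(1+K)},\tag{5}
$$

with $\psi(\alpha)=G$ when $K=\infty$.

The number $K$ measures how fast very small gradients can move an Adam iterate over a long period.

### 3.2. Linear Regret Problem in AdaS

Small gradients cost almost nothing, yet they move the iterate at speed $\alpha K$. Gradients of size $G$ move it back at speed $(1-\alpha)G+\alpha$. Balancing the two keeps the iterate far from the optimum. The next theorem shows that no adversary can do better.

**Theorem 3.2.** *Let $\alpha_t=\alpha\in(0,1]$.*

*(i) For every initial point, every loss sequence and every $T\ge1$,*

$$
\mathcal R(T)\le dD\,\psi(\alpha)\,T+Cd\sqrt T.
$$

*(ii) For every $\varepsilon>0$ there are an initial point and an infinite sequence of linear losses such that the projection never acts and*

$$
\liminf_{T\to\infty}\frac{\mathcal R(T)}T\ge dD\,(\psi(\alpha)-\varepsilon).
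$$

*For the adaptive weight (3) with $\gamma>0$, both statements hold with $\psi(1)$ in place of $\psi(\alpha)$, and with $C$ depending also on $d$ and $\gamma$.*

Under the schedule of Zhou et al. we have $K=1$, so

$$
\lim_{T\to\infty}\ \sup_{\theta_1,(f_t)}\frac{\mathcal R(T)}T=\frac{dD\,\alpha G}{(1-\alpha)G+2\alpha}.
$$

The runs in (ii) have bounded gradients and bounded unprojected iterates. Hence their Theorem 3.7 and Corollary 3.8 fail for every $\alpha>0$.

No other way of choosing the weight pays less per unit of weight.

**Theorem 3.3.** *Let $\psi_*=\inf_{0<\alpha\le1}\psi(\alpha)/\alpha=KG/\max\{G,1+K\}$, read as $G$ when $K=\infty$. For every $\varepsilon>0$ there are an initial point, a number $T_0$ and an adversary choosing linear losses from the iterates so far, such that for all weights $\alpha_t\in[0,1]$ and all $T\ge T_0$,*

$$
\mathcal R(T)\ge dD\Big(\psi_*\sum_{t\le T}\alpha_t-\varepsilon T\Big).
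$$

By Theorem 3.2(i), the constant $\psi_*$ cannot be increased. Both theorems are proved in Appendices A.2 and A.3.

### 3.3. Guarded AdaS: Monitoring the Regret

By Theorem 3.3, a rule with vanishing average regret must give up the adaptive component on some sequences. We require that it do so only after a regret budget has been exceeded. Fix a horizon $T\ge3$, a budget $B\ge0$ and a *reference rule* $\alpha_t^{\rm ref}$, such as a constant or (3).

**Definition 3.4. (Faithful Run).** A run is *$B$-faithful* if $\alpha_t=\alpha^{\rm ref}_t$ in every round $t$ such that $\widetilde{\mathcal R}(s)\le B\sqrt s$ for all $s\le t$.

By induction, a faithful run equals the reference run for as long as the latter stays within budget.

**Definition 3.5. (Additional Memory).** An *$S$-bit rule* carries $S$ bits between rounds. In round $t$ it reads these bits and the exact values of $t,\theta_t,g_t,m_t,v_t$. It then chooses $\alpha_t$ and its next memory state. A randomized rule may also read a random string, which is not charged to its memory.

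Computing (4) directly takes two counters per coordinate. Algorithm 1 keeps these counters for only $k$ sampled coordinates. For a failure probability $\delta\in(0,1)$, it uses the margin

$$
e_t=dGD\left(1+t\sqrt{\frac{2\ln(2T/\delta)}k}\right).\tag{6}
$$

---

**Algorithm 1** Guarded AdaS

**Require:** $\theta_1$, horizon $T$, budget $B$, sample size $k$, failure probability $\delta$, reference rule

1. Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,d\}$.
2. Set $r_{l,x}\leftarrow0$ for $l\le k$ and $x\in\{0,D\}$.
3. **For** $t=1,\dots,T$:
   - Compute $g_t$, $\hat m_t$ and the base update $u_t$.
   - Add $g_{t,i_l}(\theta_{t,i_l}-x)$, rounded to the nearest multiple of $GD/T$, to each $r_{l,x}$.
   - Raise the alarm if $\frac dk\sum_l\max\{r_{l,0},r_{l,D}\}>B\sqrt t+e_t$.
   - Set $\alpha_t\leftarrow0$ if the alarm has ever been raised, and $\alpha_t\leftarrow\alpha_t^{\rm ref}$ otherwise.
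   - Update $\theta_{t+1}$ by (2).

---

The *deterministic version* monitors each coordinate exactly once and takes $e_t=dGD$.

### 3.4. Convergence Analysis

The next guarantee holds for any reference rule and for any base update $u_t\in\mathbb R^d$ in place of the Adam update. The adversary may be adaptive, but does not see the sampled indices.

**Theorem 3.6.** *Algorithm 1 uses $O(k\log(dT))$ additional bits, including the indices. With probability at least $1-\delta$, its run is $B$-faithful and, for all $t\le T$,*

$$
\mathcal R(t)\le B\sqrt t+2e_t+\frac{dD^2\sqrt t}{2\eta}+\frac{1+\beta_1}{1-\beta_1}\,d\eta G^2\sqrt t+\frac{3\beta_1dGD}{1-\beta_1}.\tag{7}
$$

*The deterministic version always has both properties and uses $O(d\log T)$ bits.*

Choosing $k=\lceil2T\ln(2T/\delta)\rceil$ gives $e_t\le2dGD\sqrt t$, and hence the following.

**Corollary 3.7.** *If $B=O(d)$, then $O(T\log(T/\delta)\log(dT))$ additional bits suffice for a run that, with probability at least $1-\delta$, is $B$-faithful and has $\mathcal R(t)/t=O(d/\sqrt t)$ for all $t\le T$.*

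We now show that this memory is needed. For a rule, let $V$ be the supremum of $\mathbb E[\max\{\mathcal R(T),0\}]$ over initial points and loss sequences fixed in advance. Call a rule *admissible* if, on every such instance, its run is $B$-faithful with probability at least $2/3$.

**Theorem 3.8.** *Let $K<\infty$, $d\ge2$ and $B\ge0$. Let the reference rule be a constant $\alpha>0$, or (3) with any $\gamma\ge0$. There are $c>0$ and $T_0$, independent of $d,S,B,\gamma$, such that the following hold for $T\ge T_0$.*

*(i) If $1\le S\le cd$, every admissible randomized $S$-bit rule has*

$$
V\ge cd\left(\sqrt T+\frac T{\sqrt S}\right).
$$

*(ii) For every $S\ge0$, every admissible deterministic $S$-bit rule has*

$$
V\ge cd\left(\sqrt T+2^{-3S/d}\,T\right).
$$

The reference rule is itself an admissible $0$-bit rule. Thus projected AdaS with (3) has worst-case regret at least $cdT$ for every $\gamma\ge0$ and $d\ge2$, from a horizon that does not grow with $d$.

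**Corollary 3.9.** *In the setting of Theorem 3.8, let $B=O(d)$. For $1\le S\le cd$, the best value of $V$ among admissible $S$-bit rules is $\widetilde\Theta(d\sqrt T+dT/\sqrt S)$. For large $d$ and $T$, the memory necessary and sufficient for $V=O(d\sqrt T)$ is $\widetilde\Theta(\min\{d,T\})$ bits for randomized rules and $\Theta(d\log T)$ bits for deterministic rules.*

The proofs are in Appendices A.4 and A.5.

## 4. Comparison With Other Optimizers

*Table 1.* Worst-case guarantees with constant momentum. "Faithful" refers to Definition 3.4, with Adam or AdaS as the reference.

| Method | Condition | Regret | Memory beyond Adam | Faithful |
|---|---|---|---|---|
| Adam (Heilman & Mohanty, 2026) | none | $\Omega(T)$ | none | – |
| **AdaS and Adam (Theorem 3.2)** | none | $(dD\psi(\alpha)+o(1))T$ | none | – |
| AMSGrad (Alacaoglu et al., 2020) | $\beta_1^2<\beta_2$ | $O(d\sqrt T)$ | $d$ reals | no |
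| AdamNC (Alacaoglu et al., 2020) | $\beta_{2,t}=1-1/t$ | $O(d\sqrt T)$ | none | no |
| **Guarded AdaS (Theorem 3.6)** | none | $O(d\sqrt T)$ | $\widetilde O(\min\{d,T\})$ bits | yes |

**Results for Adam** At $\alpha=1$, the limiting average regret is exactly $dGD/2$ throughout $\beta_1\le\beta_2$. It is larger for $\beta_2<\beta_1<\sqrt{\beta_2}$, and equals the trivial maximum $dGD$ for $\beta_1\ge\sqrt{\beta_2}$.

**Scope** As in the proof of Zhou et al., (1) and (2) contain no weight decay and no stabilizer in Adam's denominator. Theorem 3.6 does allow such a stabilizer, since $u_t$ is arbitrary there. The guard needs $G$, $D$ and $T$, and its bound lacks the sparsity-dependent refinements known for AMSGrad. For (3) with $\gamma=0$ and $d\ge2$, we determine the order of the regret when $K<\infty$, but not its constant. We report no experiments.

## 5. Conclusion

The momentum component of AdaS changes the leading constant of Adam's worst-case regret, according to (5), but leaves that regret linear. The rate $O(d\sqrt T)$ can be restored by changing only the scalar weight, and only after a regret budget is exceeded. Sampling coordinates achieves this with optimal memory up to logarithmic factors.

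## A. Proofs of Lemmas and Theorems

### A.1. Two Lemmas

We work in one coordinate and drop its index. Since $\hat m_t$ and $\hat v_t$ are weighted averages, $|m_t|\le|\hat m_t|\le G$ and $v_t\le\hat v_t\le G^2$. Put $\rho_t=\beta_{1,t}/(1-\beta_{1,t})$ and $\rho=\rho_1$. The sequence $\rho_t$ is nonincreasing.

**Lemma A.1.** *Let $x\in[0,D]$ and $y_t=\theta_t-x$. If $|p_t|\le M$ for $\tau\le t\le T$, then*

$$
\sum_{t=\tau}^Tp_ty_t\le\frac{D^2\sqrt T}{2\eta}+\eta M^2\sqrt T,\qquad
\sum_{t=\tau}^T(g_t-\hat m_t)y_t\le\rho\big(3GD+2\eta GM\sqrt T\big).
$$

*Proof.* Projection gives $y_{t+1}^2\le(y_t-\eta_tp_t)^2$, so

$$
p_ty_t\le\frac{y_t^2-y_{t+1}^2}{2\eta_t}+\frac{\eta_tM^2}2.
$$

Summing proves the first bound, because $1/\eta_t$ increases and $\sum_{t\le T}\eta_t\le2\eta\sqrt T$.

For the second, $g_t-m_t=\rho_t(m_t-m_{t-1})$. Summation by parts gives

$$
\sum_{t=\tau}^T(g_t-m_t)y_t=\rho_Ty_Tm_T-\rho_\tau y_\tau m_{\tau-1}+\sum_{t=\tau}^{T-1}m_t(\rho_ty_t-\rho_{t+1}y_{t+1}).
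$$

Here $|\rho_ty_t-\rho_{t+1}y_{t+1}|\le(\rho_t-\rho_{t+1})D+\rho\eta_tM$. The right side is therefore at most $2\rho GD+2\rho\eta GM\sqrt T$. Finally, $|m_t-\hat m_t|\le\beta_1^tG$, which adds at most $\rho GD$. $\square$

**Lemma A.2.** *Let $K<\infty$. Then $|u_t|\le C$. If $b>\beta_2$, then $|u_t|\le K+C\beta_1^t$. If $b\le\beta_2$ and $g_\tau\ne0$, then*

$$
\sum_{t=\tau}^T|u_t|\le T-\tau+1+C\Big(\sqrt T+\ln\frac G{|g_\tau|}\Big).\tag{8}
$$

*Proof.* Let $w_t=|m_t|/\sqrt{v_t}$. Since $|u_t|\le w_t/(1-\beta_1^t)$, it suffices to prove the claims for $w_t$. Set $g_s=v_s=0$ for $s\le0$.

**Constant Momentum** As $b^2<\beta_2$, Cauchy–Schwarz gives

$$
m_t^2\le(1-b)^2\sum_{j\ge0}\Big(\frac{b^2}{\beta_2}\Big)^j\sum_{j\ge0}\beta_2^jg_{t-j}^2=\frac{(1-b)^2\,v_t}{(1-\beta_2)(1-b^2/\beta_2)}.
$$

This proves the pointwise claims.

Now let $b\le\beta_2$. Following Xie & Li (2024), start from Jensen's inequality $m_t^2\le(1-b)\sum_{j\ge0}b^jg_{t-j}^2$ and substitute $(1-\beta_2)g_s^2=v_s-\beta_2v_{s-1}$. For $t\ge\tau$ this gives

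$$
w_t^2\le1+\frac{(1-b)(\beta_2-b)}{1-\beta_2}\sum_{j\ge1}b^{j-1}\Big(1-\frac{v_{t-j}}{v_t}\Big).
$$

Fix $j$ and sum the last bracket over $t\in[\tau,T]$. Rounds $t<\tau+j$ contribute at most $j$. In the other rounds, bound the bracket by $\ln(v_t/v_{t-j})$. These logarithms telescope along the residue classes modulo $j$. Each class starts from a value of $v$ that is at least $\beta_2^j(1-\beta_2)g_\tau^2$, and ends at a value at most $G^2$. The total is at most

$$
j+j\ln\frac{G^2}{\beta_2^j(1-\beta_2)g_\tau^2}.
$$

Sum this against $b^{j-1}$ and use $w_t\le(1+w_t^2)/2$ to obtain (8).

**Decaying Momentum** From $v_t\ge\beta_2v_{t-1}$,

$$
w_t\le\frac{|g_t|}{\sqrt{v_t}}+\frac{\beta_1}{\sqrt{\beta_2t}}\,w_{t-1}.
$$

The first term is at most $(1-\beta_2)^{-1/2}$, and the coefficient of $w_{t-1}$ tends to zero. Hence $w_t\le C$, and then $w_t\le|g_t|/\sqrt{v_t}+C/\sqrt t$. Applying the case of constant momentum $0$ to the first term proves (8). $\square$

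### A.2. Proof of Theorem 3.2(i)

If $K=\infty$, the claim follows from $\mathcal R(T)\le dGDT$. Let $K<\infty$ and set

$$
\lambda=\frac G{(1-\alpha)G+\alpha(1+K)},\qquad \psi=\psi(\alpha)=\lambda\alpha K.
$$

Fix a coordinate and a comparator $x\in[0,D]$. Let $\tau$ be the first round with $|g_\tau|>\psi$. Each earlier round contributes at most $\psi D$ to $\sum_tg_ty_t$, so we may assume $\tau\le T$.

Decompose

$$
g_t=(g_t-\hat m_t)+\lambda p_t+z_t,\qquad z_t=\hat m_t-\lambda p_t.
$$

By Lemma A.2, $p_t$ is bounded. Lemma A.1 therefore gives

$$
\sum_{t=\tau}^Tg_ty_t\le C\sqrt T+D\sum_{t=\tau}^T|z_t|.\tag{9}
$$

Since $1-\lambda(1-\alpha)=\lambda\alpha(1+K)/G$, we have

$$
z_t=\lambda\alpha\,u_t\left(\frac{(1+K)\sqrt{\hat v_t}}G-1\right).\tag{10}
$$

**The Case $b\le\beta_2$** Here $K=1$, so the bracket in (10) lies in $[-1,1]$ and $|z_t|\le\psi|u_t|$. By (8) and $|g_\tau|>\psi$,

$$
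\sum_{t=\tau}^T|z_t|\le\psi\,(T-\tau+1)+C\sqrt T.\tag{11}
$$

**The Case $b>\beta_2$** If the bracket is nonpositive, it lies in $[-1,0]$, and $|z_t|\le\lambda\alpha|u_t|\le\psi+C\beta_1^t$. If it is positive, then

$$
|z_t|=\lambda\alpha|\hat m_t|\left(\frac{1+K}G-\frac1{\sqrt{\hat v_t}}\right)\le\lambda\alpha G\cdot\frac KG=\psi.
$$

So (11) holds again.

Combining (9) and (11), adding the rounds before $\tau$ and summing over coordinates proves the claim.

**Adaptive Weights** If $\gamma>0$, the numerator in (3) tends to infinity, while Lemma A.2 bounds the denominator. Thus $\alpha_t=1$ from a round $t_1$ that does not depend on the losses. Earlier rounds cost at most $dGDt_1$. Apply the argument above with $\alpha=1$, taking $\tau$ to be the first round $t\ge t_1$ with $|g_t|>\psi(1)$. $\square$

### A.3. Proofs of Theorems 3.2(ii) and 3.3

All coordinates receive the same gradients and start at the same point, so we describe one.

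**Choosing the Speed** For $\max\{b,\sqrt{\beta_2}\}<q\le1$, let

$$
\kappa(q)=\frac{1-b}{1-b/q}\sqrt{\frac{1-\beta_2/q^2}{1-\beta_2}}.
$$

Then $\kappa(1)=1$. If $\beta_2<b<\sqrt{\beta_2}$, the value $q=\beta_2/b$ is allowed and gives $\kappa(q)=K$. If $b\ge\sqrt{\beta_2}$, then $\kappa(q)\to\infty$ as $q\downarrow b$. Fix $q$ so that $\kappa=\kappa(q)$ equals $K$, or is as large as desired when $K=\infty$.

**The Adversary** Choose, in this order, small numbers $\xi\in(0,D/2)$ and $\zeta\in(0,G)$, a large integer $L$, and a large integer $t_0$. Start at $\ell=D-\xi$ and play zero gradients for $t_0$ rounds. Then play blocks of $L$ rounds:

- If the iterate is at least $\ell$ when the block begins, the block is *high*, and every gradient is $G$.
- Otherwise the block is *low*, and its $j$-th gradient is $-\zeta q^j$.

**Behavior Within a Block** Index rounds from the start of the block and write $g_j=\sigma r^j$, where $(\sigma,r)$ is $(G,1)$ or $(-\zeta,q)$. First consider momentum exactly $b$ and no bias correction. From any state with $|m_0|\le G$ and $0\le v_0\le G^2$,

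$$
\frac{m_j}{g_j}=\frac{m_0}\sigma\Big(\frac br\Big)^j+(1-b)\sum_{l<j}\Big(\frac br\Big)^l,\qquad
\frac{v_j}{g_j^2}=\frac{v_0}{\sigma^2}\Big(\frac{\beta_2}{r^2}\Big)^j+(1-\beta_2)\sum_{l<j}\Big(\frac{\beta_2}{r^2}\Big)^l,
$$

where the sums start at $l=0$. Both ratios converge geometrically, uniformly in the starting state, and the second is at least $1-\beta_2$. Hence $m_j/\sqrt{v_j}\to\operatorname{sign}(\sigma)\kappa(r)$ geometrically and uniformly. Also $|m_j-G|\le2Gb^j$ in a high block, and $|m_j|\le\zeta+Gb^j$ in a low block.

For fixed $L$, the true values of $\hat m$ and $u$ approach these idealized values uniformly as $t_0\to\infty$. Indeed, $\beta_{1,t}\to b$, the bias corrections tend to one, and $v_j\ge(1-\beta_2)\zeta^2q^{2L}$.

Define $p_t^\circ=\alpha_t+(1-\alpha_t)G$ in high blocks and $p_t^\circ=-\kappa\alpha_t$ in low blocks. For large $L$ and then large $t_0$, every block satisfies

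$$
\sum_{t\in\text{block}}|p_t-p_t^\circ|\le C_0+\zeta L,\tag{12}
$$

where $C_0$ depends on $q$ and $\zeta$ but not on $L$ or the weights. Moreover, $|u_t|$ and $|p_t|$ are bounded by some $M$ independent of $t_0$, and $m_t$ has the sign of $\sigma$ at the end of each block.

**Location of the Iterates** During one block the iterate moves by at most $\omega=LM\eta_{t_0}$. A maximal run of high blocks begins in $[\ell,\ell+\omega]$. After its first block the momentum is positive, so the iterate cannot increase. Each of its blocks begins at or above $\ell$. The run therefore stays in $[\ell-\omega,\ell+2\omega]$. Runs of low blocks are symmetric.

Take $t_0$ so large that $2\omega<\xi$. Then $D-2\xi<\theta_t<D$ for all $t$, and the projection never acts.

**Counting High Rounds** Since $p_t=(\theta_t-\theta_{t+1})/\eta_t$, summation by parts gives $|\sum_{t\le T}p_t|\le D/\eta_T$. Let $\mathcal H$ be the set of high rounds up to $T$. With (12), we obtain

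$$
\kappa\sum_{t\le T}\alpha_t\le\sum_{t\in\mathcal H}\big[(1-\alpha_t)G+\alpha_t(1+\kappa)\big]+\Big(\zeta+\frac{C_0}L\Big)T+O(\sqrt T),\tag{13}
$$

where the last term depends on the chosen parameters but not on the weights. Comparison with the point $0$ gives

$$
\mathcal R(T)/d\ge G(D-2\xi)|\mathcal H|-\zeta DT.\tag{14}
$$

For constant $\alpha$, solve (13) for $|\mathcal H|$ and substitute in (14). The numbers $\xi$, $\zeta$ and $C_0/L$ are arbitrarily small, so Theorem 3.2(ii) follows. The run is deterministic, so the losses form a fixed sequence.

Under (3) with $\gamma>0$, boundedness of $u_t$ on this run gives $\alpha_t=1$ for all large $t$. The same conclusion follows with $\alpha=1$.

For arbitrary weights, each bracket in (13) is at most $\max\{G,1+\kappa\}$. Substituting in (14) and using $\sum_{t\le T}\alpha_t\le T$ to absorb the small errors proves Theorem 3.3. $\square$

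### A.4. Proof of Theorem 3.6

In units of $GD/T$, each counter is an integer in $[-T^2,T^2]$. Each index takes $\lceil\log_2d\rceil$ bits, and the deterministic version stores no indices. This proves the memory bounds.

Fix all randomness other than the sample. Consider the reference run against the given adversary for all $T$ rounds. It is independent of the sample, and $|R_i(t)|\le GDt$ on it. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$
\Big|\frac dk\sum_lR_{i_l}(t)-\widetilde{\mathcal R}(t)\Big|\le dGDt\sqrt{\frac{2\ln(2T/\delta)}k}\qquad\text{for all }t\le T.
$$

Rounding changes each counter by at most $GD/2$. On this event, the estimate in Algorithm 1 is therefore within $e_t$ of $\widetilde{\mathcal R}(t)$ along the reference run. For the deterministic version this always holds.

Let $\tau$ be the first alarm round, or $T+1$ if there is none. The two runs have the same iterates and gradients through round $\min\{\tau,T\}$. An alarm thus implies $\widetilde{\mathcal R}(\tau)>B\sqrt\tau$, so the run is faithful. For $t<\tau$, the absence of an alarm gives $\widetilde{\mathcal R}(t)\le B\sqrt t+2e_t$.

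For $t\ge\tau$, we have $p_s=\hat m_s$ for all $s\in[\tau,t]$. Lemma A.1 with $M=G$ gives

$$
\widetilde{\mathcal R}(t)\le\widetilde{\mathcal R}(\tau-1)+d\left(\frac{D^2\sqrt t}{2\eta}+(1+2\rho)\eta G^2\sqrt t+3\rho GD\right).
$$

Since $B\sqrt t+2e_t$ is nondecreasing, (7) follows. $\square$

### A.5. Proofs of Theorem 3.8 and Corollary 3.9

We encode a vector in the first half of the losses and then erase it from the optimizer state. The final regret still depends on it.

**Lemma A.3.** *In the setting of Theorem 3.8, let $\theta_1=0$, $d'=\lfloor d/2\rfloor$ and $T_1=\lfloor T/2\rfloor$. For $T\ge T_0$ there is an integer $n\ge cT$ with the following property. For $Z\in[0,nd']$ and $a,a'\in\{0,\dots,n\}^{d'}$, put $F(a,a')=\sum_i(a_i'-a_i)_+$. There is a sequence of linear losses such that:*

1. *Its first $T_1$ losses depend only on $(a,Z)$, and the others only on $a'$.*
2. *The state $(\theta_{T_1+1},m_{T_1},v_{T_1})$ of the reference run does not depend on $a$.*
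3. *If $F(a,a')\le Z$, the reference run has $\widetilde{\mathcal R}(t)\le0$ for all $t\le T$.*
4. *The reference run has $\mathcal R(T)\ge\frac{GD}2(F(a,a')-Z)-Cd\sqrt T$.*

*Proof.* By Lemma A.2, some constant $M$ bounds every coordinate of $u_t$, $\hat m_t$ and $p_t$.

**Keeping the Weight Positive** Give the last $d-d'$ coordinates the gradient $G$ in every round. They stay at $0$ and have $R_i(t)=0$. They also ensure $\|\hat m_t\|_2\ge G\sqrt{d/2}$. The denominator in (3) is at most $\sqrt d(2M+\epsilon_0)$. Hence either reference rule satisfies $\alpha_t\ge\alpha_0$ for a constant $\alpha_0>0$.

**Climbing** Suppose a coordinate receives the gradient $-\zeta$, with $0<\zeta\le G$, in $j$ consecutive rounds. Then

$$
m\le-\zeta+2G\beta_1^j,\qquad v\le\zeta^2+G^2\beta_2^j.
$$

For $j\ge J(\zeta)=O(1+\ln(G/\zeta))$, this gives $\hat m\le-\zeta/2$ and $\hat v\le4\zeta^2$. Therefore

$$
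p\le-\alpha_0/4.\tag{15}
$$

**Cycles** A *cycle* is one gradient $G$ followed by $L-1$ gradients $-G/(2L-2)$. Its sum is $G/2$. Put $J=J(G/(2L-2))=O(\ln L)$, and fix a constant $L\ge2$ with $(L-J)\alpha_0/4\ge2JM$.

After round $T_1$, any two step sizes differ by a factor of at most $\sqrt2$. By (15), the last $L-J$ rounds of a cycle undo any descent in its first $J$ rounds. So a cycle that starts at $D$ after round $T_1$ ends at $D$, with negative momentum. During the cycle, each term $g_t(\theta_t-D)$ is nonnegative and $O(T^{-1/2})$.

**The Sequence** Let $n=\lfloor T/(20L)\rfloor$ and $h=\lceil Z/d'+C_1\sqrt T\rceil$, where $C_1$ is chosen below. For large $T$ we have $h\le2n$. Coordinate $i\le d'$ receives:

- Stage 1: $h$ gradients $G/2$.
- Stage 2: $h+a_i$ gradients $-G/2$.
- Stage 3: zeros through round $T_1-2$.
- Stage 4: the gradient $-y$, and then the gradient $-\rho_{T_1}m_{T_1-1}$.
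- Stage 5: $a_i'$ cycles, and then zeros.

The iterate stays at $0$ in Stage 1. By (15), it reaches $D$ within $C_2\sqrt T$ rounds of Stage 2, provided $C_1\ge C_2$. It then stays at $D$ through Stage 3, with negative momentum.

Stage 3 lasts at least $T/4$ rounds for large $T$, so it leaves both moments exponentially small. Let $y_0=(1-\beta_1)G/2$. For $y\in[0,y_0]$ and large $T$, we have $-2y_0\le m_{T_1-1}\le0$. Thus the second gradient of Stage 4 lies in $[0,G]$, and we get $m_{T_1}=0$ and $\theta_{T_1+1}=D$.

The value $v_{T_1}$ is continuous in $y$. It is exponentially small at $y=0$, and at least $v^*=\beta_2(1-\beta_2)y_0^2$ at $y=y_0$. Choose $y$ so that $v_{T_1}=v^*$. This proves properties 1 and 2.

**The Regret** Write

$$
R_i(t)=E_i(t)+D\,(\Sigma_i(t))_+,\qquad E_i(t)=\sum_{s\le t}g_{s,i}(\theta_{s,i}-D),\qquad \Sigma_i(t)=\sum_{s\le t}g_{s,i}.
$$

Stage 1 decreases $E_i$ to $-GDh/2$, and Stage 2 adds at most $GDC_2\sqrt T/2$. So $E_i\le0$ in Stages 1–3. In these stages we also have $g_{s,i}\theta_{s,i}\le0$. Hence $R_i(t)\le0$ for $t\le T_1-2$.

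For $t>T_1-2$,

$$
0\le E_i(t)+\frac{GDh}2\le C_3\sqrt T,\qquad \Sigma_i(t)\le\frac G2(a_i'-a_i)+2G,
$$

where $C_3$ does not depend on $C_1$. Choose $C_1\ge C_2$ with $GDC_1/2\ge C_3+2GD$. Summing over $i$ gives $\widetilde{\mathcal R}(t)\le\frac{GD}2(F(a,a')-Z)$, which proves property 3.

Finally, $\Sigma_i(T)\ge\frac G2(a'_i-a_i)-G$ and $E_i(T)\ge-GDh/2$. Summing over $i$ proves property 4. $\square$

**Randomized Rules** We use the following theorem (Chakrabarti & Regev, 2012, Theorem 2.6; the one-way case is due to Woodruff, 2004). Two players hold $x,x'\in\{0,1\}^N$, whose Hamming distance is either at most $N/2-\sqrt N$ (*near*) or greater than $N/2+\sqrt N$ (*far*). Deciding which, with error probability at most $1/3$, requires $\Omega(N)$ bits of communication, even with shared randomness.

Take $N=\lceil C_4S\rceil\ge4$, with $C_4$ so large that $S+2$ bits do not suffice. If $S\le cd$ with $c$ small, then $2N\le d'$. Let $r=\lfloor d'/(2N)\rfloor\ge d'/(4N)$. Form $a$ from $r$ copies of $n\cdot(x,\mathbf 1-x)$, padded with zeros, and form $a'$ from $x'$ in the same way. Then $F(a,a')=nr\operatorname{dist}(x,x')$. Set $Z=nr(N/2-\sqrt N)$.

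The players share the rule's random string. The first player simulates $T_1$ rounds. She sends the rule's memory and one bit saying whether it has deviated from the reference rule. If it has not, the second player knows the optimizer state by property 2 and completes the simulation. He announces "near" exactly when no deviation ever occurs.

On near inputs, property 3 and admissibility make the answer correct with probability at least $2/3$. On far inputs, property 4 shows that a run without deviation has regret at least

$$
W=\frac{GD\,nd'}{4\sqrt N}-Cd\sqrt T.
$$

If $V<W/3$, Markov's inequality makes this answer correct with probability at least $2/3$ too. That contradicts the choice of $N$. Therefore

$$
V\ge cdT/\sqrt S-Cd\sqrt T.\tag{16}
$$

**Deterministic Rules** Take $Z=0$. By property 3, the rule reproduces the reference run on every pair $(a,a)$. Group the vectors $a$ by the memory state after round $T_1$. Some class has at least $(n+1)^{d'}2^{-S}$ members. Let $\Delta$ be its $\ell_1$ diameter.

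The number of integer points within $\ell_1$ distance $\Delta$ of a given one is at most

$$
2^{d'}\binom{\Delta+d'}{d'}\le\big(2e(1+\Delta/d')\big)^{d'}.
$$

Hence $\Delta\ge d'\big((n+1)2^{-S/d'}/(2e)-1\big)$. Since $F(a,a')+F(a',a)=\|a-a'\|_1$, the class contains $a,a'$ with $F(a,a')\ge\Delta/2$.

After round $T_1$, the runs on $(a,a')$ and $(a',a')$ have the same memory, the same optimizer state and the same remaining losses. They therefore use the same weights from then on. These are the reference weights, which depend only on the round and the current optimizer state. So the rule reproduces the reference run on $(a,a')$. Property 4 and $d'\ge d/3$ give

$$
V\ge cd\,2^{-3S/d}T-Cd\sqrt T.\tag{17}
$$

**Combining the Bounds** Let $g_t=G\sigma_t\mathbf 1$ with independent uniform signs $\sigma_t$. Every rule has expected loss zero, so Khintchine's inequality gives

$$
V\ge\frac{dGD}2\,\mathbb E\Big|\sum_{t\le T}\sigma_t\Big|\ge cd\sqrt T.
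$$

Adding a sufficiently large constant multiple of this inequality to (16) or (17) proves Theorem 3.8. $\square$

**Proof of Corollary 3.9** The lower bounds follow from Theorem 3.8. In particular, $V=O(d\sqrt T)$ forces $S>cd$ or $S=\Omega(T)$ in (i), and $S=\Omega(d\log T)$ in (ii).

For the upper bounds, apply Theorem 3.6 with $\delta=1/T$. The failure event adds at most $dGD$ to $V$. Taking $k=\Theta(S/\log(dT))$ gives

$$
V\le Cd\left(\sqrt T+\frac{T\log(dT)}{\sqrt S}\right).
$$

If $S$ is too small to hold one sample, the reference rule already satisfies this bound. Corollary 3.7 and the deterministic version of Algorithm 1 give the remaining upper bounds. $\square$
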